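# Objective Functions that Preserve the Recognition Rate of Linear Ensemble Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear combiners proposed for multi-class SVMs share one class of functions and differ only by their loss. We ask whether the loss affects the recognition rate when that class contains the true posterior. It does. For $N$ classifiers and $Q$ categories, a fixed small excess error requires of order $Q+\ln N$ examples with the quadratic loss, and of order $Q^2\ln\min(N,Q)+Q\ln N$ with the cross-entropy. The second combiner can give weight zero to a classifier that outputs the exact posterior. We determine both worst-case errors up to absolute constants for every sample size, and characterize the convex separable proper losses that attain the optimal order $\sqrt{NQ/m}$.

**Keywords:** Ensemble methods, Proper losses, Sample complexity.

## 1 Introduction

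Linear ensemble methods are meant to combine classifiers without overfitting. Guermeur [5] introduced such methods for multi-class SVMs. Each minimizes a convex loss over the linear maps that send $N$ probability vectors to a probability vector. He identified the capacity of all these combiners with that of their common class, and bounded its Natarajan dimension with margin $\gamma$ by $O(NQ^3/\gamma^2)$. This raises a question: do the combiners really need the same number of examples to classify well? We study it in the most favourable case, where the true posterior belongs to the class, so that every proper loss has the same target.

The closest results concern convex aggregation. For scalar regression, Tsybakov [15] found the optimal rates and Lecué [8] proved that least squares attains them. Rates for mixtures of densities are given in [2, 3]. They are stated for divergences between densities, and a lower bound on such a divergence implies nothing about the recognition rate. The quadratic and cross-entropy losses are compared experimentally in [6]. It is also known that two minimizers of the empirical multi-class error can have different sample complexities [4]. To our knowledge, no such gap had been established between the proper losses used to train a linear combiner.

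We prove that the gap exists, compute it exactly for the two combiners of [5], and identify the losses that avoid it. Section 2 defines the combiners. Section 3 states the results and proves the upper bounds. Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Linear ensemble methods

Let $N,Q\ge2$. We write $[n]=\{1,\dots,n\}$, $U_n$ for the unit simplex of $\mathbb R^n$, $(e_k)$ for the canonical basis and $\|\cdot\|$ for the Euclidean norm. An example is a pair $z=(u,y)$, where $u=(u_j)\in U_Q^N$ collects the outputs of the classifiers and $y\in[Q]$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $A\asymp B$ means $cB\le A\le CB$.

**Definition 1 (class of functions).** $\mathcal G$ is the class of functions $g(u)=\sum_{j=1}^N\theta_jP_ju_j$, where $\theta\in U_N$ and the $P_j$ are $Q\times Q$ matrices with columns in $U_Q$.

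This is the class $\mathcal G_\beta$ of [5]. Indeed, the constraints defining the polytope $V_{N,Q}$ there say that the $j$th block of the parameter matrix is nonnegative, with all column sums equal to the same $\theta_j$, and that $\sum_j\theta_j=1$. The class is the convex hull of the at most $NQ^Q$ *elementary* functions $u\mapsto Pu_j$ in which $P$ has entries in $\{0,1\}$.

**Definition 2 (losses).** A *weight* is a function $w:(0,1)\to\mathbb R_+$ such that $w(1/2)=1$, $sw(s)$ is nondecreasing and $(1-s)w(s)$ is nonincreasing. Its loss is
$$\ell(y,q)=\int_{q_y}^1(1-s)w(s)\,ds+\sum_{k\ne y}\int_0^{q_k}s\,w(s)\,ds .$$

These are the sums over the categories of a convex proper binary loss [13]. Table 1 lists the three losses that appear in [5]. The first two define the combiners assessed there.

| Loss | $\ell(y,q)$ | $w(s)$ |
|---|---|---|
| Quad | $\frac12\sum_k(\delta_{y,k}-q_k)^2$ | $1$ |
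| CE | $-\frac12\ln q_y$ | $1/(2s)$ |
| Two-sided CE | $-\frac14\big(\ln q_y+\sum_{k\ne y}\ln(1-q_k)\big)$ | $1/(4s(1-s))$ |

**Table 1.** Three losses and their weights

A weight is continuous and satisfies $\frac12\le w(s)\le\frac1{2\min(s,1-s)}$. If $p,p+\Delta\in U_Q$, $p_y>0$ and $\xi=e_y-p$, then
$$\ell(y,p)-\ell(y,p+\Delta)=\sum_k\int_0^{\Delta_k}(\xi_k-x)\,w(p_k+x)\,dx.\tag{1}$$

Given $m$ i.i.d. examples, the combiner $\hat g$ minimizes $\sum_i\ell(y_i,g(u_i))$ over $\mathcal G$. It predicts the first category of largest output. All our results hold for any measurable choice of the minimizer.

**Definition 3 (worst-case excess error).** $\mathcal E_w$ is the supremum of the expected error rate of $\hat g$ minus the Bayes error rate, over all distributions whose posterior $p$ belongs to $\mathcal G$. $\mathcal E_*$ is the infimum of the same supremum over all learning algorithms.

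At a point $u$, the excess error of $g$ is at most $\sqrt2\|g(u)-p(u)\|$. Hence, with $u$ an independent test point,
$$\mathcal E_w^2\le2\sup\mathbb E\|\hat g(u)-p(u)\|^2.\tag{2}$$

## 3 Sample complexity of the combiners

### 3.1 Main results

Set $\nu=N/\sqrt m$ and
$$\psi_{\rm Quad}=\min\left\{1,\ \frac{NQ}m,\ \sqrt{\frac{Q+\ln(2+\nu)}m}\right\},$$
$$\psi_{\rm CE}=\min\left\{1,\ \frac{NQ^2}m,\ \sqrt{\frac{Q^2\ln\big(2+Q\min(1,\nu)\big)+Q\ln(2+\nu)}m}\right\}.$$

**Theorem 1.** *For all $m\ge1$ and $N,Q\ge2$,*
$$\mathcal E_{\rm Quad}^2\asymp\mathcal E_*^2\asymp\psi_{\rm Quad},\qquad\mathcal E_{\rm CE}^2\asymp\psi_{\rm CE}.$$
*If $m$ and $Q$ exceed an absolute constant, the lower bound on $\mathcal E_{\rm CE}$ is attained by a distribution for which $p(u)=u_1$ and, with probability at least $c$, every minimizer of the cross-entropy has $\theta_1=0$.*

Solving for $m$ at a fixed, sufficiently small accuracy gives the sample sizes in the abstract. The second theorem identifies the property of the loss that is responsible.

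**Theorem 2.** *Let $w$ be a weight and $W^2=\sup_{0<s<1}(1-s)w(s)^2$.*

1. *If $W<\infty$, then $\mathcal E_w^2\le CW^2NQ/m$ for all $m,N,Q$.*
2. *Let $\chi_Q=\inf_{N\ge2}\liminf_{m\to\infty}m\mathcal E_w^2/(NQ)$. Then $\chi_Q\ge c\,w(1/Q)$. If $W=\infty$, then $\chi_Q\to\infty$ as $Q\to\infty$.*

Thus a combiner attains the order $\sqrt{NQ/m}$ uniformly if and only if $W<\infty$. Among the weights $(2s)^{-a}$, $0\le a\le1$, which join Quad to CE, only the quadratic one does. Both forms of the cross-entropy have $\chi_Q\ge cQ$.

The proofs rest on six lemmas. The first two give the upper bounds.

### 3.2 Upper bounds

We use Maurey's rounding: a convex combination of $T$ functions is the mean of the average of $b$ independent draws among them. The number of multisets of size $b$ in a set of size $T$ is at most
$$\big(e(1+T/b)\big)^b.\tag{3}$$
Moreover,
$$\min\Big\{1,\ \min_{b\ge1}\Big[\frac1b+\frac bn\ln\big(e(1+T/b)\big)\Big]\Big\}\le C\sqrt{\frac{\ln(2+T/\sqrt n)}n}.\tag{4}$$
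To see this, let $x=\ln(2+T/\sqrt n)$. The claim is trivial if $x>n$, and otherwise $b=\lceil\sqrt{n/x}\rceil$ gives it.

**Lemma 1.** *$\mathcal E_w^2\le CW^2NQ/m$ and $\mathcal E_{\rm Quad}^2\le C\psi_{\rm Quad}$.*

*Proof.* We use the midpoint device of [1], and reduce the problem to a scalar offset Rademacher complexity [10]. For $\varepsilon\in\{-1,1\}^Q$, let $\mathcal F_\varepsilon=\{\langle\varepsilon,g-p\rangle/2:g\in\mathcal G\}$. For a Rademacher sequence $\sigma$ and multipliers $\lambda_i\ge0$, set
$$\mathcal R(\lambda)=\max_\varepsilon\ \mathbb E_\sigma\sup_{f\in\mathcal F_\varepsilon}\sum_{i=1}^m\Big(\sigma_i\lambda_if(u_i)-\tfrac1{32}f(u_i)^2\Big).$$

*Bounds on $\mathcal R$.* The evaluations of the linear forms on the sample form a subspace of $\mathbb R^m$ of dimension at most $NQ$. If $H$ is its orthogonal projector, maximizing over the whole subspace gives
$$\mathcal R(\lambda)\le8\sum_iH_{ii}\lambda_i^2,\qquad\sum_iH_{ii}\le NQ.\tag{5}$$
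For an elementary function, $P^T\varepsilon$ is a sign vector. So $\mathcal F_\varepsilon$ is the convex hull of at most $N2^Q$ functions bounded by $1$. The rounding $\pi$ of $f$ satisfies $\mathbb E\pi^2\le f^2+1/b$. If all $\lambda_i\le3$, the sum $X$ above satisfies $\mathbb E_\sigma e^{X/144}\le1$ for each fixed $\pi$. By (3), in that case,
$$\mathcal R(\lambda)\le\frac m{32b}+144\,b\ln\big(e(1+N2^Q/b)\big).\tag{6}$$

*Error on the sample.* Condition on the $u_i$, and write $p_i=p(u_i)$, $\xi_i=e_{y_i}-p_i$ and $\Delta_i=(g(u_i)-p_i)/2$. Let $F_{ik}(x)=\int_0^xw(p_{ik}+s)\,ds$ if $0<p_{ik}<1$. Otherwise $\xi_{ik}=0$ almost surely, and we set $F_{ik}=0$. By Definition 2, $F_{ik}$ is $2w(p_{ik})$-Lipschitz on $[-p_{ik}/2,(1-p_{ik})/2]$, an interval that contains $\Delta_{ik}$.

By convexity, the empirical risk of $(\hat g+p)/2$ is at most that of $p$. With (1) and $w\ge1/2$, this yields
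$$\frac18\sum_i\|\hat\Delta_i\|^2\le\sup_{g\in\mathcal G}\sum_i\Big(\sum_k\xi_{ik}F_{ik}(\Delta_{ik})-\frac18\|\Delta_i\|^2\Big).$$
Let $k_i$ be a most probable category for $p_i$. The inner sum is the centred version of
$$\mathbf 1_{y_i\ne k_i}\big(F_{iy_i}(\Delta_{iy_i})-F_{ik_i}(\Delta_{ik_i})\big).$$
We symmetrize and separate the two terms. We then apply the contraction inequality [11]: replacing $\lambda_i$-Lipschitz functions by $x\mapsto\lambda_ix$ does not decrease the expected supremum of a Rademacher sum plus a fixed offset. The expectation of the right-hand side is thus at most twice the sum of two quantities
$$\mathbb E\sup_g\sum_i\Big(\sigma_i\lambda_i\Delta_{i\kappa_i}-\tfrac1{32}\|\Delta_i\|^2\Big),\qquad\lambda_i=2w(p_{i\kappa_i})\mathbf 1_{y_i\ne k_i},$$
one with $\kappa_i=y_i$ and one with $\kappa_i=k_i$. Since $p_{ik}\le1/2$ for $k\ne k_i$, both have $\mathbb E\lambda_i^2\le8W^2$. For the quadratic loss, $\lambda_i\le2$.

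For uniform $\varepsilon$, we have $\Delta_\kappa=\mathbb E_\varepsilon\varepsilon_\kappa\langle\varepsilon,\Delta\rangle$ and $\|\Delta\|^2=\mathbb E_\varepsilon\langle\varepsilon,\Delta\rangle^2$. Taking $\mathbb E_\varepsilon$ outside the supremum bounds each quantity by $\mathbb E\mathcal R(\lambda)$.

*Error on a test point.* Symmetrization, followed by contraction for $x\mapsto x^2$ on $[-1,1]$, gives
$$\mathbb E\sup_{f\in\mathcal F_\varepsilon}\Big(m\mathbb E_uf^2-2\sum_if(u_i)^2\Big)\le2\,\mathbb E\sup_{f\in\mathcal F_\varepsilon}\sum_i\frac{3\sigma_i-1}2f(u_i)^2\le2\,\mathbb E\mathcal R(3,\dots,3).$$
Averaging over $\varepsilon$, we get $m\mathbb E\|\hat\Delta(u)\|^2\le2\mathbb E\sum_i\|\hat\Delta_i\|^2+2\mathbb E\mathcal R(3,\dots,3)$. The first claim follows from (2), (5) and $W^2\ge1/2$. The second follows by using (6) and (4) as well. ∎

For the cross-entropy, write $g(z)=g_y(u)$. The following inequality is in the spirit of [9]. If $\pi\ge0$ has mean $g$ and variance at most $\tau g$, and $p>0$, then
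$$\ln(g+p)-\mathbb E\ln(\pi+p)\le\mathbb E\frac{g-\pi}{\pi+p}=\mathbb E\frac{(g-\pi)^2}{(g+p)(\pi+p)}\le\frac\tau p.\tag{7}$$
Rounding $g\in\mathcal G$ with $b$ elementary functions gives $\tau=1/b$. Let $\Pi_b$ be the set of possible results. Each result is a multiset of $b$ elementary functions. It is also determined by a multiset of $bQ$ positions in a $Q\times NQ$ matrix. By (3),
$$\ln|\Pi_b|\le b\min\big\{\ln\big(e(1+NQ^Q/b)\big),\ Q\ln\big(e(1+NQ/b)\big)\big\}.\tag{8}$$

**Lemma 2.** *$\mathcal E_{\rm CE}^2\le C\psi_{\rm CE}$.*

*Proof.* The functional $D(g)=1-\mathbb E_u\sum_k\sqrt{g_kp_k}$ is convex, and $D(g)\ge\frac18\mathbb E_u\|g-p\|^2$.

*Third term of $\psi_{\rm CE}$.* Put $\bar g=(g+p)/2$ and $\Lambda(g)=\sum_i\ln(\bar g(z_i)/p(z_i))$. For fixed $\pi$, we have $\mathbb Ee^{\Lambda(\pi)/2}\le e^{-mD(\bar\pi)}$, so that
$$\mathbb E\max_{\pi\in\Pi_b}\big(\Lambda(\pi)/2+mD(\bar\pi)\big)\le\ln|\Pi_b|.$$
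Now $\Lambda(\hat g)\ge0$ and $\mathbb E[1/p(z)]\le Q$. Inequality (7) and the convexity of $D$ therefore give
$$\mathbb ED\big((\hat g+p)/2\big)\le\frac Q{2b}+\frac{\ln|\Pi_b|}m.$$
If $\nu\le1$, use the second count in (8), and (4) with $n=m$. If $\nu>1$, use the first count, and (4) with $n=mQ$.

*Second term.* We use a leave-one-out argument, of the kind applied to exp-concave losses in [7]. Take $n=m+1$ examples. Let $\tilde g$ be trained on all of them, and $g^{(i)}$ on all but the $i$th. Fix $i$, and set $v_j=g^{(i)}(z_j)/\tilde g(z_j)$ and $\delta_i=1-v_i$. The optimality conditions of the two problems imply $\sum_jv_j\le n$ and $\sum_{j\ne i}1/v_j\le n-1$. Adding them gives
$$\sum_{j\ne i}(v_j-1)^2/v_j\le\delta_i.$$
Hence $0\le\delta_i\le1$, all $v_j\le3$, and $\|v-\mathbf 1\|^2\le4\delta_i$.

The vector $v-\mathbf 1$ lies in the span of the vectors $(g(z_j)/\tilde g(z_j))_j$, $g\in\mathcal G$. This space does not depend on $i$ and has dimension at most $NQ^2$. If $H$ is its orthogonal projector, then $\delta_i^2\le4\delta_iH_{ii}$, and so $\sum_i\delta_i\le4NQ^2$.

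Let $x_i=p(z_i)/\tilde g(z_i)$. Optimality gives $\sum_ix_i\le n$. For $v\in[0,1]$ and $x>0$, we have $2\sqrt{v/x}+x\ge3v^{1/3}\ge3v$. Therefore
$$\sum_i\sqrt{g^{(i)}(z_i)/p(z_i)}=\sum_i\sqrt{(1-\delta_i)/x_i}\ge n-6NQ^2.$$
Taking expectations, $\mathbb ED(\hat g)\le6NQ^2/n$. We conclude with (2). ∎

## 4 Lower bounds

### 4.1 A limit for every algorithm

**Lemma 3.** *$\mathcal E_*^2\ge c\,\psi_{\rm Quad}$.*

*Proof.* Take positive integers $S,M,L$ with $SM\le N$, $2L\le Q$, and $M=1$ or $L=1$. Let the outputs of the classifiers be independent and uniform on $\{e_1,\dots,e_{2L}\}$. The functions $\sqrt L(u_{j,2l-1}-u_{j,2l})$, for $j\le SM$ and $l\le L$, are orthonormal. List them as $(\phi_a)$ and split them into $d=SL$ blocks of size $M$.

Draw a vector $\eta$ with a single nonzero entry $\pm1$ in each block, positions and signs being uniform and independent. For $\gamma^2\le1/S$, let $f=\gamma d^{-1/2}\sum_a\eta_a\phi_a$. Given $\eta$, this is $\gamma/\sqrt S$ times a sum of $S$ independent signs, each linear in one classifier. Hence $p=\frac12(1+f,1-f,0,\dots,0)$ belongs to $\mathcal G$, and $\mathbb E|f|\ge\gamma/\sqrt2$ by Khintchine's inequality.

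Encode the prediction of an algorithm by $\hat s=1$, $-1$ or $0$, for category $1$, category $2$ or another one. Its excess error is at least $\frac12\mathbb E(|f|-f\hat s)$. The vector $\hat v=(\mathbb E_u\hat s\phi_a)_a$ has norm at most $1$, and $\mathbb E_uf\hat s=\gamma d^{-1/2}\langle\eta,\hat v\rangle$.

For fixed $v$, a block on which $v$ has norm $x$ contributes to $\ln\mathbb Ee^{\langle\eta,v\rangle}$ at most
$$\ln\Big(1+\frac{\cosh x-1}M\Big)\le\frac{2x^2}{\ln(2M)}.$$
Indeed, the left-hand side is always at most $x$, and it is at most $x^2/\sqrt{2M}$ when $x\le\frac12\ln(2M)$. Comparison with fair labels shows that the mutual information between $\eta$ and the sample is at most $m\gamma^2$. The Donsker–Varadhan inequality, used as in [14], then gives
$$\mathbb E\langle\eta,\hat v\rangle\le\sqrt{8m\gamma^2/\ln(2M)}.$$
So $\mathbb Ef\hat s\le\gamma/2$ when $32m\gamma^2\le d\ln(2M)$. Consequently,
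$$\mathcal E_*^2\ge c\min\{1/S,\ SL\ln(2M)/m\}.$$
Take first $M=1$, $L=\lfloor Q/2\rfloor$ and $S=\min(N,\lceil\sqrt{m/Q}\rceil)$. If $\nu\ge2$, take also $L=1$, $M=\lfloor\nu/2\rfloor$ and $S=\lceil\sqrt{m/\ln(2+\nu)}\rceil$. The larger of the resulting bounds is at least $c\,\psi_{\rm Quad}$. ∎

### 4.2 Discarding the exact classifier

The weights $\theta_j$ sum to one. Weight spent on fitting noise in one region is therefore taken from the classifier that is needed in another. We now make this precise.

A *noise model* is a random triple $(r,l,y)$, with parameters $1\le N'\le N-1$ and $L\le(Q-1)/2$. The index $r$ lies in $[L]$. Given $r$, the label $y$ has law $p^{(r)}\in U_Q$. The vector $l$ is uniform on $[L]^{N'}$ and independent of $(r,y)$. For a sample from this model and $t\in[0,1]$, let
$$\Phi(t)=\min\sum_i\ell\Big(y_i,\ (1-t)q(r_i)+t\sum_{j=1}^{N'}\theta'_jP_je_{l_{ij}}\Big).$$
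The minimum is over $q:[L]\to U_Q$, $\theta'\in U_{N'}$ and matrices $P_j$ with columns in $U_Q$. The function $\Phi$ is finite. It is convex, because the problem is jointly convex in $t$, $(1-t)q$ and the matrices $t\theta'_jP_j$.

**Lemma 4.** *Let $64\le n\le m$, $1\le\Gamma\le m$ and $0<t_0<t_1\le1$. Suppose that, for every sample size in $[n/4,n]$, a noise model satisfies*
$$\frac{t_0}{t_1}\big(\Phi(t_0)-\Phi(t_1)\big)\ge\Gamma\tag{9}$$
*with probability at least $\rho$. Then there is a distribution with $p(u)=u_1$ for which, with probability at least $\rho/4$, every minimizer has $\theta_1=0$ and excess error at least $\frac1{80}\sqrt{\Gamma/m}$.*

*Proof.* Let $a=\frac1{40}\sqrt{\Gamma/m}$. There are two kinds of examples.

- With probability $n/(2m)$, the example is *noisy*. Draw $(r,l,y)$ from the model. Set $u_1=p^{(r)}$, and $u_{j+1}=(1-t_0)e_{L+r}+t_0e_{l_j}$ for $j\le N'$. Any remaining classifiers copy $u_2$.
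- Otherwise it is *clean*. Draw a uniform sign $\varepsilon$. Set $u_1=(\frac12+a\varepsilon,\frac12-a\varepsilon,0,\dots,0)$ and $u_j=e_Q$ for $j\ge2$. Draw $y$ from $u_1$.

Clearly $p(u)=u_1$. By Chebyshev's inequality, the number of noisy examples lies in $[n/4,3n/4]$ with probability at least $7/8$. Condition on such a number. The two subsamples are then independent, and there are at least $16$ clean examples.

Consider $g\in\mathcal G$ with first weight $\theta_1$. Its loss on the noisy examples is at least $\Phi((1-\theta_1)t_0)$. Under (9), convexity shows that this is at least $\Phi(t_0)+\theta_1\Gamma$.

Let $\hat q$ be the vector of label frequencies among the clean examples, and $\Phi_c$ the loss of the constant $\hat q$ on them. Let $T=\sum_i\varepsilon_i(\mathbf 1_{y_i=1}-\hat q_1)$, the sum being over the clean examples. We have $\mathbb E|T|\le am+2\sqrt m$. By the Chebyshev and Markov inequalities, with probability at least $1/2$,
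$$\hat q_1\in[1/4,3/4]\qquad\text{and}\qquad4a|T|\le16(a^2m+2a\sqrt m)<\Gamma.$$
On a clean example, $g_k(u)=\alpha_k+\theta_1a\varepsilon d_k$, where $\alpha_k,d_k$ are constants and $|d_k|\le1$. In the loss, drop the nonnegative terms $k>2$, and bound the other two by their tangents at $\hat q$. The constants cancel in the sum over the examples. Since $w(\hat q_k)\le2$, the clean loss is at least $\Phi_c-4\theta_1a|T|$.

The total loss thus exceeds $\Phi(t_0)+\Phi_c$ whenever $\theta_1>0$. That value is attained with $\theta_1=0$, because the last column of the $P_j$, $j\ge2$, is used by the clean examples only. So every minimizer has $\theta_1=0$. It is then constant on the clean examples, which have probability at least $1/2$, and its excess error is at least $a/2$. ∎

It remains to verify (9). We first do so for any loss and large samples.

**Lemma 5.** *Let $Q\ge5$, $s\in[1/Q,1)$ and $s'=(1-s)/(Q-1)$. If $w(s)\le Qw(s')$, then*
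$$\liminf_{m\to\infty}m\mathcal E_w^2\ge cNQ\Big(\frac{s(1-s)w(s)^2}{w(s')}+Qs'w(s')\Big).$$

*Proof.* Take $N'=N-1$ and $L=\lfloor(Q-1)/2\rfloor$, so that $L\ge2$ and $Q\le3L$. Let $r$ be uniform on $[L]$, and let $p^{(r)}$ have entry $s$ in position $r$ and $s'$ elsewhere. Set
$$h=w(s'),\qquad\varsigma^2=s(1-s)w(s)^2/L+s'(1-s')h^2,\qquad\Gamma_0=NQ^2\varsigma^2/h.$$
It suffices to prove that the lower limit is at least $c\Gamma_0$.

The numbers $h_k=\mathbb Ew(p^{(r)}_k)$ lie in $[h/2,4h]$. Let $\Sigma$ be the covariance matrix of $\big((\mathbf 1_{y=k}-p^{(r)}_k)w(p^{(r)}_k)\big)_k$. Its off-diagonal entries are nonpositive. Its diagonal entries are at most $\varsigma^2$, and the first $L$ of them are at least $\varsigma^2/2$.

*The limit problem.* Put $B_{jl}=\theta'_jP_je_l$. Let $\mathcal K$ be the compact convex set of the arrays $\big(B_{jl}-\frac1L\sum_{l'}B_{jl'}\big)_{j\le N',\,l\le L}$. For a sample of size $n$ and $t=\tau\sqrt{L/n}$, the functions in the definition of $\Phi(t)$ have the form
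$$p^{(r)}+\sqrt{L/n}\,\Big(\alpha_r+\sum_jv_{jl_j}\Big),\qquad v\in\tau\mathcal K,$$
where the coordinates of each $\alpha_r$ sum to zero. Since the $p^{(r)}$ are interior points, all such $\alpha$ in a given bounded set are feasible for large $n$.

Apply (1), the continuity of $w$ and the central limit theorem. The decrease of the empirical loss relative to $p^{(r)}$ converges in finite-dimensional distributions to
$$A(\alpha)+\sum_{j,l,k}\Big(Z_{jlk}v_{jlk}-\tfrac12h_kv_{jlk}^2\Big).\tag{10}$$
Here $A$ is a random strictly concave quadratic function, and the vectors $Z_{jl}$ are independent with law $\mathcal N(0,\Sigma)$. There are no cross terms, because the $l_j$ are independent of each other and of $(r,y)$, and $\sum_lv_{jl}=0$.

For concave processes, pointwise convergence is uniform on compact sets [12]. The strict concavity of $A$ then keeps the optimal $\alpha$ bounded in probability, uniformly in $v\in\tau\mathcal K$. Hence $\Phi(0)-\Phi(\tau\sqrt{L/n})$ converges in law, locally uniformly in $\tau$, to the maximum $\Psi(\tau)$ of the sum in (10) over $\tau\mathcal K$.

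*Lower bound on $\Psi$.* For each $j$, take $\lfloor L/2\rfloor^2$ disjoint $2\times2$ squares of indices $(l,k)\in[L]^2$. The set $\mathcal K$ contains every array made of patterns $x\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$ on these squares, with amplitudes $|x|\le1/(N'Q)$.

A pattern of amplitude $x$ contributes at least $xY-8hx^2$ to (10), where $Y$ is a centred Gaussian variable of variance at least $2\varsigma^2$. In particular $\mathbb P(|Y|\ge\varsigma)\ge2/5$. So, with probability at least $1/4$, at least a fifth of the squares have $|Y|\ge\varsigma$. Give these the amplitude $\operatorname{sign}(Y)\varsigma/(16h)$, and the others the amplitude $0$. On that event,
$$\Psi(\tau)\ge c_1\Gamma_0\qquad\text{for all }\tau\ge\tau_*=N'Q\varsigma/(16h).$$

*Upper bound on $\Psi$.* On $\tau\mathcal K$ we have $\|v\|_1\le2\tau L$. For any $x>0$, each term of the sum is at most $x\varsigma|v_{jlk}|+(|Z_{jlk}|-x\varsigma)_+^2/h$. With $Z_0$ a standard Gaussian variable, it follows that
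$$\mathbb E\Psi(\epsilon\tau_*)\le\big(x\epsilon+\mathbb E(|Z_0|-x)_+^2\big)\Gamma_0.$$
Choose an absolute constant $x$ large, then $\epsilon$ small, so that $\Psi(\epsilon\tau_*)\le c_1\Gamma_0/2$ with probability at least $7/8$.

*Conclusion.* Set $t_0=\epsilon\tau_*\sqrt{L/m}$ and $t_1=2\tau_*\sqrt{L/m}$. The function $\Psi$ is nondecreasing. For large $m$ and every sample size in $[m/4,m]$, (9) therefore holds with $\Gamma=c\Gamma_0$ and $\rho=1/10$. If $\Gamma\ge1$, apply Lemma 4 with $n=m$. Otherwise the claim follows from Lemma 3. ∎

For the cross-entropy, (9) can be verified at every scale.

**Lemma 6.** *There is an absolute constant $K_0$ with the following property. Let $K,R$ be powers of two with $K_0\le K\le(Q-1)/2$ and $2\le R\le K$. Let $M$ be a positive integer, equal to $1$ unless $R=K$. Put $J=K\ln R+\ln M$. If*
$$KJ\le n\le m\qquad\text{and}\qquad MR\sqrt n\le NK,\tag{11}$$
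*then the cross-entropy satisfies the hypotheses of Lemma 4 with $\Gamma=c\sqrt{nKJ}$ and $\rho=c$.*

*Proof.* Let $\mu=\sqrt{KJ/n}\le1$ and $S=\min(\lfloor(N-1)/M\rfloor,\lceil R/\mu\rceil)$. By (11), $M\le N/2$ and $cR/\mu\le S\le2R/\mu$. Take $N'=SM$, $L=K$, $r$ constant, and $y$ uniform on $[K]$.

Then $\Phi(t)$ equals a constant minus $G(t)/2$, where $G(t)\ge0$ is the maximal log-likelihood ratio against the uniform law on $[K]$. Moving all mass into the categories of $[K]$ does not decrease the likelihood, so we may work with $K\times K$ matrices.

*Upper bound on $G$.* Round $q$ with $n$ draws and, independently, the linear part with $b=\lceil\sqrt tK/\mu\rceil$ draws. Then (7) holds with $\tau=1/n+t/b$ and $p=1/K$. We use the notation $\Lambda$ of Lemma 2. The log-likelihood ratio of $g$ is at most $2\Lambda(g)$, and $\mathbb Ee^{\Lambda(\pi)}\le1$ for fixed $\pi$. So, with probability at least $1-e^{-x}$,
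$$G(t)\le2K+2nKt/b+2K\ln(n+1)+2\ln|\Pi_b|+2x.$$
Apply (8) with $(N',K)$ in place of $(N,Q)$, noting that $N'/b\le2MR/(K\sqrt t)$. Use its first count if $R=K$, and its second count otherwise. In both cases $\ln|\Pi_b|\le CbJ\ln(e/t)$. Since $KJ/\mu=n\mu$ and $n\ge K^2\ln2$, we obtain
$$G(t)\le Cn\mu\big(\sqrt t+K^{-1/2}\big)\ln(e/t)+2x.\tag{12}$$

*A binomial estimate.* Consider $T\ge2$ independent binomial variables with parameters $(b,1/K)$, where $b/K\ge c\ln T$. Their maximum has mean at least
$$b/K+c'\sqrt{(b/K)\ln T}.\tag{13}$$
To see this, split the trials into $d=\lfloor\log_2T\rfloor$ nearly equal batches. Play a knockout tournament among $2^d$ of the variables, each round being decided by a new batch. Each round raises the mean of the winner by $\frac12\mathbb E|Y-Y'|$, where $Y,Y'$ are independent batch sums. Comparing the second and fourth moments of $Y-Y'$ shows that this is at least a constant times $\sqrt{b/(Kd)}$.

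*Lower bound on $G$.* By Chernoff's bound, with probability at least $1/2$ every category has at least $n_0=\lfloor n/(8K)\rfloor$ examples. Condition on such labels, and mark $n_0$ examples in each category.

Split the categories into blocks of size $R$, and the indices $j\le N'$ into $S$ groups of size $M$. Consider the matrices $P$ in which every column has exactly one nonzero entry per block, equal to $R/K$. In each group, choose $j$ and such a matrix $P$ to maximize the sum over the marked examples of
$$X_i=KP_{y_i,l_{ij}}\in\{0,R\},$$
breaking ties at random. By symmetry, $\mathbb EX_i=1$ for the unmarked examples, and $\mathbb EX_i$ has a common value $1+\mu_*$ for the marked ones. We bound $\mu_*$ in two ways.

- Fix $j$ and optimize $P$. Each column and block involves the maximum of $R$ independent binomial variables with parameters $(n_0,1/K)$. By (13), $Kn_0\mu_*\ge cK\sqrt{n\ln R}$.
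- If $M>1$, fix $P$ to be the identity and optimize $j$. This involves $M$ independent binomial variables with parameters $(Kn_0,1/K)$. By (13), $Kn_0\mu_*\ge c\sqrt{nK\ln M}$.

The hypothesis of (13) holds in both cases because $KJ\le n$. Hence $\mu_*\ge c_1\mu$ for some $c_1\in(0,1]$.

Mix each chosen matrix with the uniform one, so that the marked examples have mean exactly $1+c_1\mu$. The variables $X_i$ stay in $[0,R]$. Their average $\bar X_i$ over the $S$ independent groups satisfies
$$\mathbb E(\bar X_i-1)^2\le\mu^2+2R/S\le C\mu.$$
Taking $q$ uniform gives $G(t)\ge\sum_i\ln(1+t(\bar X_i-1))$. For $t\le1/2$, the inequality $\ln(1+x)\ge x-x^2$ shows that the conditional mean of $G(t)$ is at least $(ct-Ct^2)n\mu$. So $\mathbb EG(t_1)\ge cn\mu$ for a small absolute constant $t_1$.

*Conclusion.* By (12), $\mathbb EG(t_1)^2\le C(n\mu)^2$. The Paley–Zygmund inequality gives $G(t_1)\ge c_2n\mu$ with probability at least $c_3$. Take $x=\ln(2/c_3)$ in (12). Choose $t_0$ small, then $K_0$ large, so that $G(t_0)\le c_2n\mu/2$ with probability at least $1-c_3/2$. This proves (9) with $\Gamma=cn\mu=c\sqrt{nKJ}\le m$. Enlarging $K_0$ ensures $n\ge64$ and $\Gamma\ge1$. ∎

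### 4.3 Proofs of the theorems

*Proof of Theorem 1.* By Lemmas 1, 2 and 3, only the lower bound on $\mathcal E_{\rm CE}$ remains. If $m$ or $Q$ is at most an absolute constant, then $\psi_{\rm CE}\le C\psi_{\rm Quad}$, and Lemma 3 suffices.

Otherwise, Lemmas 4 and 6 give $\mathcal E_{\rm CE}^2\ge c\sqrt{nKJ}/m$, together with the assertion on $\theta_1$, for every admissible choice of the parameters. Let $\bar K\ge Q/5$ be the largest power of two not exceeding $(Q-1)/2$. There are three cases.

1. Suppose $m<\bar K^2$. Let $K$ be the largest power of two not exceeding $\sqrt m$. Take $R=2$, $M=1$ and $n=K^2$. The bound is at least $c$.
2. Suppose $m\ge\bar K^2$ and $\nu\bar K\le2$. Take $K=\bar K$, $R=2$, $M=1$ and $n=(NK/2)^2$. The bound is at least $cNQ^2/m$.
3. Otherwise take $K=\bar K$ and $n=m$, so that (11) reads $KJ\le m$ and $MR\le\nu K$. Let $(R,M)$ run through
$$(2,1),\ (4,1),\ \dots,\ (K,1),\ (K,2),\ (K,4),\ \dots$$
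At each step, $MR$ doubles and $J$ at most doubles. The first pair is admissible, and we take the last one that is. If $KJ>m/2$, the bound is at least $c$. If not, then $MR>\nu K/2$. This implies $R\ge\frac12K\min(1,\nu)$ and $M\ge\nu/2$, so that
$$J\ge c\big(Q\ln(2+Q\min(1,\nu))+\ln(2+\nu)\big).$$

In every case, $\mathcal E_{\rm CE}^2\ge c\,\psi_{\rm CE}$. ∎

*Proof of Theorem 2.* The first part is contained in Lemma 1. The bound $\chi_Q\ge c\,w(1/Q)$ follows from Lemma 5 with $s=s'=1/Q$, or from Lemma 3 if $Q\le4$.

Suppose $W=\infty$. If $w$ is unbounded near $0$, then $w(1/Q)\to\infty$ by the monotonicity of $(1-s)w(s)$, and we are done. Otherwise $w\le W_0$ on $(0,1/2]$ for some finite $W_0$, and $(1-s)w(s)^2$ is unbounded on $[1/2,1)$. For fixed $s$ in that interval and all $Q\ge\max(5,2w(s))$, Lemma 5 gives $\chi_Q\ge c(1-s)w(s)^2/W_0$. Hence $\chi_Q\to\infty$. ∎

## 5 Conclusions and open questions

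The sample complexity of a linear combiner is not determined by its class of functions. For the recognition rate, the quadratic combiner is optimal up to constants among all algorithms. The cross-entropy combiner can need of order $Q$ times more examples, even with two classifiers of which one is exact.

These are worst-case results over all distributions of the classifier outputs, as is the capacity bound of [5]. They predict no substantial difference for the three categories of the experiment reported there. It remains open how large the gap can be when the classifiers are trained multi-class SVMs, and what the exact order of $\mathcal E_w$ is for the weights between Quad and CE.
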